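# The Price of Clustering and Personalization in Multi-Agent Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that pools its users learns faster, provided it can tell which users belong together. We determine what this costs in the model of Ghosh, Sankararaman and Ramchandran (2021), where $N$ users with parameters in $\mathbb R^d$ are served for $T$ rounds from menus of $K$ i.i.d. arms. The exponents depend on the number of arms.

*(i)* In the clustering framework, suppose the clusters are $\Delta$-separated, each holds a constant fraction of the users, and the context covariance is at least $\rho I$. After a burn-in, the minimax per-user regret is
$$\sqrt{dT/N}+\min\big\{(\rho\Delta^2)^{-K/(K+1)},\ \rho^{-K/2}\Delta^{-1},\ \sqrt T\big\}.$$

*(ii)* In the personalization framework, regret $A$ on identical users is compatible with worst-case regret $B$ exactly when $A^{K-2}B^K\gtrsim(\sqrt d\,T)^{K-1}$. Hence the full collaborative gain is harmless for every $N$ when $K=2$, but only up to $N\approx d^{(K-1)/(K-2)}$ when $K\ge3$.

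For fixed $K$, both results are tight up to logarithmic factors. We also show that the separation requirement $T^{-1/4}$ cannot be relaxed once $K$ is of order $\log T$.

## 1 INTRODUCTION

Recommendation systems use feedback from one user to serve another. If $N$ users are known to be identical, pooling reduces the regret of each from $\sqrt{dT}$ to $\sqrt{dT/N}$. In practice the platform must find out whether they are identical, using the feedback on its own recommendations.

Ghosh et al. (2021) study this problem in a clustering framework and a personalization framework, and make two strong claims. First, the oracle rate survives down to a cluster separation of almost $T^{-1/2}$, where the CLUB algorithm of Gentile et al. (2014) needs $T^{-1/4}$. Second, one algorithm can gain from collaboration when users are similar while never doing worse than individual learning. We find the exact limits of both claims.

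The difficulty is that two users may differ only on items that a good policy avoids. Independence of the arms gives partial protection. A set of items of probability $q$ fills the whole menu with probability $q^K$, and then one of them must be recommended. Any further information about these items costs regret. Our rates come from balancing these two sources of information.

**Example Application:** Suppose a news service picks one of $K$ stories for each reader every day, and a fraction $q$ of all stories cover an unpopular topic. With two stories a day, the service must show that topic on a $q^2$ fraction of days, and so discovers the readers who like it. With twenty stories a day, it discovers them only by deliberately showing the topic to readers who probably dislike it.

## 2 MAIN CONTRIBUTIONS

### 2.1 Algorithmic: Probing the Lower Tail

An arm at quantile $u$ of the estimated reward is the greedy choice with probability $u^{K-1}$. Extra exploration is therefore needed only in the lowest quantiles. We build this into a selection rule and obtain two algorithms, TCLB for clustering and TPLB for personalization. Neither knows the context distribution.

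### 2.2 Theoretical: Matching Bounds

**In the clustering framework**, Theorems 1 and 2 give the minimax regret in terms of $N,T,d,\Delta$ and the extreme eigenvalues of the context covariance. Under a minimum eigenvalue assumption alone, the best previous clustering cost we know of is $\tilde O(d/(\rho\Delta^2))$ per user (Li et al., 2025). We remove the factor $d$, lower the exponent from $1$ to $K/(K+1)$, and prove a matching lower bound. Corollary 1 shows that Theorem 1 of Ghosh et al. (2021) cannot hold, for any algorithm, under the assumptions stated there.

**In the personalization framework**, Theorems 3 and 4 give the trade-off between the gain on similar users and the loss of a dissimilar one. Among algorithms with the pooled rate on identical users, the best worst-case regret is, up to logarithms,
$$\sqrt{dT}\cdot\max\Big\{1,\big(N^{K-2}/d^{K-1}\big)^{1/(2K)}\Big\}.\tag{1}$$

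## 3 RELATED WORK

Gentile et al. (2014) introduced online clustering of bandits, with one user served per round. They require squared projections of the contexts to have variance parameter at most $\rho^2/(8\log 4K)$. This forces the played arms to be diverse, and our hard instances do not satisfy it. Wang et al. (2023) weaken the condition at a cost exponential in $K$. Li et al. (2025), the closest work on clustering, remove it through uniform exploration. Their bound quoted above is for the one-user-per-round model and, like ours, assumes $\Delta$ is known. Pal et al. (2023) treat clustered users without features.

Do et al. (2023) and Huang et al. (2025) bound the total regret of heterogeneous linear bandits at a given level of heterogeneity. Our trade-off is closer to the Pareto frontiers of Lattimore (2015) for a favoured arm, Marinov and Zimmert (2021) for model selection, and Cutkosky et al. (2022) for a hint on the unit ball. Those frontiers constrain a product of two regrets, and Cutkosky et al. also use a test-then-switch algorithm. Chakraborty and Maity (2026) study the cost of adaptation in offline transfer learning. Free exploration under diversity conditions is studied by Kannan et al. (2018) and Bastani et al. (2021).

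We borrow several techniques. Inverse gap weighting is due to Abe and Long (1999), and our analyses of it adapt Foster and Rakhlin (2020) and Simchi-Levi and Xu (2022). The $\sqrt d$ rate of quadratic tests is classical (Ingster et al., 2010), and Foster et al. (2019) use it for model selection in bandits. Burn-in terms for parallel play appear in Chan et al. (2021). The $\sqrt{dT}$ lower bound for stochastic contexts is known (Han et al., 2020), and we reprove its $N$-user form only for completeness.

## 4 PROBLEM SETUP

**Users and Arms:** Let $N,K,d,T\ge2$, and let $\mathbb B$ be the unit ball of $\mathbb R^d$. User $i$ has an unknown parameter $\theta_i\in\mathbb B$. In round $t$ the center sees a menu $\beta_{1,t},\dots,\beta_{K,t}$ and picks an arm $X_{i,t}$ from it for each user. It then observes $y_{i,t}=\langle\theta_i,X_{i,t}\rangle+\xi_{i,t}$.

**Stochastic Assumptions:** The contexts are i.i.d. from a distribution $P$ on $\mathbb B$. The noise variables are i.i.d., centered, 1-sub-Gaussian and independent of the contexts. All lower bounds use standard Gaussian noise and hold even if $P$ is known.

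Let $\mathcal P(\rho,\Lambda)$ be the set of centered $P$ with $\rho I\preceq\mathbb E\beta\beta^\top\preceq\Lambda I$. The upper constraint is vacuous when $\Lambda=1$, and our algorithms do not use centering. Every $P\in\mathcal P(\rho,2\rho)$ satisfies the assumptions in Section 4 of Ghosh et al. (2021), because $\mathrm{Var}[\langle z,\beta\rangle^2]\le\mathbb E\langle z,\beta\rangle^2\le2\rho$ for unit $z$.

**Performance Metric:** The regret of user $i$ is
$$R_i(T)=\mathbb E\sum_{t\le T}\max_k\langle\theta_i,\beta_{k,t}-X_{i,t}\rangle .$$

We write $\iota=\log(dKNT)$. The letters $c,C$ denote positive absolute constants, and $C_0,C_1,C_2$ are sufficiently large absolute constants.

## 5 CLUSTERING FRAMEWORK

A cluster is a maximal set of users with the same parameter. A population is *$(p,\Delta)$-clustered* if every cluster has at least $pN$ users and distinct parameters are at least $\Delta$ apart. A single cluster is allowed. Throughout this section,
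$$1/N\le p\le\tfrac14,\qquad 0<\Delta\le\tfrac14,\qquad 0<\rho\le\tfrac1{4d},\qquad 2\rho\le\Lambda\le1 .$$

**Definition 1 (Clustering cost).** Put $\nu=\rho\Delta^2$, and define
$$q_*=\max\big\{\nu^{1/(K+1)},\ (\nu/\Lambda)^{1/K},\ \rho\big\},\qquad \Phi=\big(\nu\,q_*^{K-1}\big)^{-1/2}.$$

The two extreme cases are
$$\Phi=\min\Big\{\frac1{(\rho\Delta^2)^{K/(K+1)}},\frac1{\rho^{K/2}\Delta}\Big\}\ \ (\Lambda=1),\qquad \Phi\asymp\min\Big\{\frac1{\sqrt\rho\,\Delta^{2-1/K}},\frac1{\rho^{K/2}\Delta}\Big\}\ \ (\Lambda=2\rho).$$

**Learning Algorithm:** We use two subroutines, which return in Section 6.

> **Algorithm 1: SELECT.** The inputs in round $t$ are an estimate $\vartheta$, a rate $\gamma$, a quantile $q$ and a function $\phi:[0,\infty)\to[0,1]$.
> 1. Compute the estimated gaps $G_k=\max_l\langle\vartheta,\beta_{l,t}-\beta_{k,t}\rangle$.
> 2. Let $s_t=2^{\lfloor\log_2t\rfloor}-1$. Call $x$ *low* if $\langle\vartheta,\beta_{1,s}\rangle\le\langle\vartheta,x\rangle$ for at most $2qs_t+C_0d\iota$ indices $s\le s_t$.
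> 3. Draw $k\in[K]$ and $U\in[0,1]$ uniformly. If $U\le1/(1+\gamma G_k)$, play arm $k$.
> 4. Otherwise, if $\beta_{k,t}$ is low and $U\le\phi(G_k)$, play arm $k$. This move is a *probe*.
> 5. Otherwise play an arm with estimated gap $0$.

"Without probes" means $\phi\equiv0$.

> **Algorithm 2: POOL.** A group of $n$ users all play the same arm $X_t$, and $\bar y_t$ is their average reward. In each round:
> 1. Set $V=I/n+\sum_sX_sX_s^\top$ and $\hat\theta=V^{-1}\sum_s\bar y_sX_s$, summing over earlier learning rounds.
> 2. If some $\|\beta_{k,t}\|_{V^{-1}}>1$, call the round *novel* and play a uniformly random arm. Otherwise use SELECT with $\vartheta=\hat\theta$ and $\gamma=\sqrt{nT/d}$.
> 3. Toss a fair coin to mark the round as a *learning round* or a *test round*.

> **Algorithm 3: Tail-probing Clustering of Linear Bandits (TCLB).** The inputs are $p,\Delta,\rho,\Lambda$. Relabel the users uniformly at random. Set $D=1+d/N$, $T_0=C_1\iota\Phi^2/p^2$, $J=\lceil\log_2T_0\rceil$ and $\hat\theta_{i,0}=0$.
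>
> *Joint learning*
> 1. In epoch $j\ge0$, which consists of rounds $2^j\le t<2^{j+1}$, serve user $i$ by SELECT with estimate $\hat\theta_{i,j}$ and rate $\gamma_j=\sqrt{2^j/D}$.
> 2. Let $(\hat\theta_{i,j+1})_{i\le N}$ be the least squares fit to the data of epoch $j$, among tuples in $\mathbb B^N$ with at most $1/p$ distinct entries.
> 3. If $N<d$ or $T<2^{J+2}$, continue in this way, without probes, until round $T$.
> 4. Otherwise stop after epoch $J+1$. If $q_*>\rho$, use probes with $q=q_*$ and $\phi\equiv q_*^{K-1}$ in epochs $J$ and $J+1$. Use no other probes.
>
> *Clustering and collaborative learning*
>
> 5. Let $\tilde\theta_i$ be the ordinary least squares estimate of user $i$ from epoch $J+1$. Let $c_i$ be the point of $\{\hat\theta_{l,J+1}\}_{l\le N}$ nearest to $\tilde\theta_i$.
> 6. Join $i$ and $l$ when $\|c_i-c_l\|<\Delta/2$. Run a fresh POOL without probes on each connected component.

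### 5.1 Regret guarantee of TCLB

**Theorem 1.** *For every $P\in\mathcal P(\rho,\Lambda)$, every $(p,\Delta)$-clustered population and every user $i$, TCLB satisfies*
$$R_i(T)\le\frac{CK\iota^2}{p^3}\Big[\sqrt{dT/N}+\min\{\Phi,\sqrt T\}+d\Big].$$
*A polynomial-time variant, which needs no bound on the cluster sizes, satisfies $R_i(T)\le CK\iota^2[\sqrt{dT/n_i}+d\,\Phi]$, where $n_i$ is the size of the cluster of user $i$.*

**Remark 1.** The clustering cost in the first bound depends on the dimension only through $\rho$, $\Lambda$ and $\iota$. We do not claim that the joint fit in step 2 is efficiently computable.

### 5.2 Lower bound

**Lemma 1.** *Let $q\in[4\rho,1/2]$ and $T\ge1/\nu$. There are $P\in\mathcal P(\rho,\Lambda)$ and two $(p,\Delta)$-clustered populations, differing only in the cluster of user 1, such that every algorithm has, on one of them,*
$$R_1(T)\ge c\min\Big\{\frac{\min\{q,\sqrt{\Lambda q}\}}{\nu},\ \frac1{\sqrt{\nu q^{K-1}}},\ \sqrt T\Big\}.$$

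The first term is the cost of buying information. The second is the cost of waiting until it arrives for free.

**Theorem 2.** *Let $T\ge\max\{1/\nu,\ d/(\rho N)\}$. For every algorithm there are $P\in\mathcal P(\rho,\Lambda)$ and a $(p,\Delta)$-clustered population with*
$$R_1(T)\ge c\Big[K^{-1}\sqrt{dT/N}+2^{-K}\min\{\Phi,\sqrt T\}\Big].$$
*The factor $2^{-K}$ can be dropped when $q_*\ge4\rho$.*

**Remark 2.** If also $T\ge dN$, the additive $d$ in Theorem 1 is absorbed. For fixed $K$ and $p$, the minimax regret is then $\sqrt{dT/N}+\min\{\Phi,\sqrt T\}$, up to a factor $O(\iota^2)$.

Taking $q=1/2$ in Lemma 1 gives the following.

**Corollary 1.** *Let $d=2$, $\rho=1/8$, $\Lambda=1/4$, $K\ge1+\log_2T$ and $T\ge8/\Delta^2$. Every algorithm has $R_1(T)\ge c\min\{\Delta^{-2},\sqrt T\}$ on some instance with two clusters.*

**Remark 3 (Comparison with Ghosh et al., 2021).** For large $N$, Corollary 1 shows that the oracle rate needs $\Delta\gtrsim(N/T)^{1/4}$. Take $N=T^{1/4}$, $\alpha=1/5$ and $\Delta=5(NT)^{-\alpha}=5T^{-1/4}$. Their Theorem 1, with failure probability $1/T$, asserts regret $\tilde O(T^{3/8})$. Corollary 1 gives $\Omega(\sqrt T)$ for every algorithm.

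The instance meets their variance condition even if it is read as a bound on the sub-Gaussian parameter, since $\langle z,\beta\rangle^2\in[0,1]$ and $1/4\le4\rho$. The step that fails in their proof is that the played arms inherit the eigenvalue bound $\rho$. In general they inherit only $\rho^K$.

## 6 PERSONALIZATION

In this section $P$ is any distribution on $\mathbb B$, and the parameters are arbitrary. Let $\bar\theta=\frac1N\sum_i\theta_i$ and $\epsilon_i=\|\theta_i-\bar\theta\|$. For $q>0$ define
$$A_q=d^{1/4}\sqrt{Tq^K},\qquad B_q=d^{1/4}\sqrt{Tq^{2-K}},\qquad\text{so that}\qquad A_q^{K-2}B_q^K=(\sqrt d\,T)^{K-1}.\tag{2}$$

### 6.1 The TPLB Algorithm

TPLB pools all users until a quadratic test finds one who differs from the average.

> **Algorithm 4: Tail-probing Personalized Linear Bandits (TPLB).** The input is $q\in[1/T,1]$. Set $\kappa=B_q/\sqrt d$.
> 1. Run POOL on all users, with quantile $q$ and $\phi(G)=1/(1+\kappa G)$.
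> 2. After each round, let $\mathbf X$ have rows $X_s^\top$ and let $z_i$ have entries $y_{i,s}-\bar y_s$, where $s$ ranges over the test rounds so far. Put $H=\mathbf X(I+\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top$, and let $H^\circ$ be $H$ with its diagonal set to zero.
> 3. If $z_i^\top H^\circ z_i>C_2\sqrt d\,\iota$ for some $i$, raise an *alarm*. From then on, serve each user alone by a fresh POOL without probes.

### 6.2 Regret guarantee and lower bound

**Theorem 3.** *For every $P$, every population and every user $i$, TPLB satisfies*
$$R_i(T)\le CK\iota^2\big(\sqrt{dT}+B_q\big).$$
*If $\max_l\epsilon_l\le d^{1/4}/\sqrt T$, it also satisfies*
$$R_i(T)\le CK\iota^2\big(\sqrt{dT/N}+A_q+d\big)+2\epsilon_iT.$$

**Theorem 4.** *Let $0<q\le1/2$ with $q^{K-1}\le2^{-10}$. Let $m$ be an integer with $\max\{2,2qd\}\le m+1\le d$ and $Tq^K\ge m^{3/2}$. Put $\rho=q/(m+1)$ and $\ell=K\log(1/q)$. There are $P\in\mathcal P(\rho,2\rho)$ and $\theta_0\in\mathbb B$ such that every algorithm satisfies at least one of the following:*

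*(a) $R_1(T)\ge c\,m^{1/4}\sqrt{Tq^K/\ell}$ when all users have parameter $\theta_0$.*

*(b) $R_1(T)\ge c\,m^{1/4}\sqrt{Tq^{2-K}/\ell}$ on some population in which only user 1 differs from $\theta_0$.*

Call $(A,B)$ *achievable* if a single algorithm, for every $P$, gives each user regret at most $A$ on identical populations and at most $B$ on all populations.

**Corollary 2 (The frontier).** *Let $\max\{\sqrt{dT/N},d\}\le A\le\sqrt{dT}\le B$.*

*(i) If $A^{K-2}B^K\ge(\sqrt d\,T)^{K-1}$, then $(CK\iota^2A,\ CK\iota^2B)$ is achievable.*

*(ii) If $(A,B)$ is achievable, then $A^{K-2}B^K\ge c_K(\sqrt d\,T/\iota)^{K-1}$, where $c_K>0$ depends only on $K$.*

**Remark 4.** For $T\ge dN$, the choice $A=\sqrt{dT/N}$ gives (1). The full gain is harmless for any number of users with two arms. It is harmless for up to about $d^2$ users with three arms, and $d^{3/2}$ users with four.

**Remark 5.** The obstruction persists when $\rho$ has the largest possible order, $1/d$. Take $m=1$, $q=1/d$ and $T\ge d^K$, with $d$ large. Up to the factor $c/\sqrt\ell$, alternative (a) is $\sqrt{T/d^K}$, which does not decrease with $N$. Alternative (b) is $\sqrt{d^{K-2}T}$, which is polynomially worse than individual learning when $K\ge4$.

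Ghosh et al. (2021) state their personalization theorem for uniform contexts on a cube, and describe that choice as a simplification. Our instance is not uniform on a cube. It shows that their guarantee cannot extend to all the distributions allowed in their general setup.

## 7 CONCLUSION

The number of arms determines how much a platform learns about its users for free, and so sets the price of collaboration in both frameworks. Our bounds match for fixed $K$ and, in the clustering framework, fixed $p$. We have not determined whether the first bound of Theorem 1 can be attained efficiently or without knowing $\Delta$. The exact personalization frontier for a prescribed value of $\rho$ also remains open.

---

# Supplementary Material

## A Standard Facts

**(F1) Relative deviations** (Boucheron et al., 2005, Theorem 5.1, with Sauer's lemma). Take $s\le T$ i.i.d. samples from $P$. With probability at least $1-T^{-3}$, every closed halfspace $S$ contains between $\frac12sP(S)-C_0d\iota$ and $2sP(S)+C_0d\iota$ of them.

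**(F2) Hanson–Wright** (Rudelson and Vershynin, 2013). Let $\eta$ have independent centered 1-sub-Gaussian entries, and let $M$ be a fixed matrix. With probability at least $1-2e^{-u}$,
$$|\eta^\top M\eta-\mathbb E\,\eta^\top M\eta|\le C(\|M\|_F\sqrt u+\|M\|u).$$

**(F3) Matrix Chernoff** (Tropp, 2012). Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $r$, whose mean is $I$. The sum is $\succeq I/2$ with probability at least $1-de^{-1/(8r)}$.

**(F4) Information.** Let $\sigma$ be uniform on $\{\pm1\}^m$. Suppose the law $Q_\sigma$ of the history $\mathcal H$ is obtained from a fixed law $Q_0$ by adding shifts $\mu_{i,t}$ to the means of the Gaussian rewards. Then
$$\mathbb E\|\mathbb E[\sigma\mid\mathcal H]\|^2\le2I(\sigma;\mathcal H)\le2\,\mathbb E\,\mathrm{KL}(Q_\sigma\|Q_0)=\mathbb E\sum_{i,t}\mu_{i,t}^2 .$$
The first step uses Pinsker's inequality in each coordinate and the independence of the coordinates. The last step is the chain rule.

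In the lower bounds, the history includes the random seed of the center.

## B Analysis of SELECT and POOL

Fix a round $t$, condition on the past, and drop the time index. Let $\hat k$ be the played arm, and let $\pi_k$ be the probability that $\hat k=k$ given the menu. Put
$$F(x)=P\{\beta:\langle\vartheta,\beta\rangle\le\langle\vartheta,x\rangle\}.$$
Note that $P\{F(\beta)\le u\}\le u$ for all $u\ge0$.

**Lemma 2.** *SELECT has the following properties.*

*(a) We have $\pi_k\ge\frac1{K(1+\gamma G_k)}$ and $\mathbb E[\pi_k\mid\beta_k]\ge F(\beta_k)^{K-1}/K$. If $\beta_k$ is low, then $\pi_k\ge\phi(G_k)/K$.*

*(b) If $\lambda>0$ and $\pi_k\ge\frac1{K(1+\lambda G_k)}$, then every real $u$ satisfies $|u|\le2K\lambda\pi_ku^2+\frac1{8\lambda}+\frac{G_k}8$.*

*(c) Given the menu, $\mathbb E[G_{\hat k}\mathbf 1\{\text{no probe}\}]\le1/\gamma$.*

*(d) There is an event $\mathcal E_t$ of probability at least $1-T^{-3}$, determined by the first $s_t$ rounds, on which the following holds for all $\vartheta$. Every $x$ that is not low has $F(x)>q$, and a fresh context is low with probability at most $4q+Cd\iota/t$.*

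*Proof.* Part (c) and the first and third claims of (a) follow from the definition. Given $\beta_k$, we have $G_k=0$ with probability $F(\beta_k)^{K-1}$, and then $\pi_k\ge1/K$. This proves the second claim of (a).

Part (b) is the inequality $|u|\le au^2+1/(4a)$ with $a=2\lambda/(1+\lambda G_k)$.

For (d), take the event of (F1) with $s=s_t$. Its upper bound shows that $F(x)\le q$ makes $x$ low. Its lower bound shows that a low $x$ has $F(x)\le4q+4C_0d\iota/s_t$. Finally, $s_t\ge t/3$ for $t\ge2$, and the claim is trivial for $t=1$. ∎

Part (a) also holds for POOL as a whole, because $\pi_k=1/K$ in novel rounds.

Now consider POOL on a group of size $n$ with average parameter $\bar\theta$, and fix a member $i$. Write $e_k=\langle\hat\theta-\bar\theta,\beta_k\rangle$ and $f(x)=\langle\theta_i-\bar\theta,x\rangle$. Define
$$S_t=G_{\hat k}+|e_{\hat k}|+\max_k\big(|e_k|-G_k/2\big),\qquad Z_t=|f(X_t)|+\max_k\big(|f(\beta_k)|-G_k/2\big),$$
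except that $S_t=2$ in novel rounds. Both are nonnegative, since some arm has $G_k=0$.

**Lemma 3.** *The regret of user $i$ in round $t$ is at most $S_t+Z_t$. Moreover,*
$$\mathbb E\sum_tS_t\le CK\iota\big(\sqrt{dT/n}+d\big)+\mathbb E\sum_tG_{\hat k}\mathbf 1\{\text{probe}\}.$$

*Proof.* Regret in a round never exceeds $2$. If $k$ is optimal for user $i$, the regret equals $G_{\hat k}-G_k+e_{\hat k}-e_k+f(\beta_k)-f(X_t)$. This gives the first claim.

In a learning round, let $h=\|X_t\|_{V^{-1}}^2$ and let $\eta$ be the averaged noise, so $\mathbb E\eta^2\le1/n$. The vector $V(\hat\theta-\bar\theta)$ increases by $\eta X_t$. By the Sherman–Morrison formula, $\|\hat\theta-\bar\theta\|_V^2$ therefore changes by
$$\frac{2\eta e_{\hat k}+\eta^2h-e_{\hat k}^2}{1+h}.$$
This squared norm starts at no more than $1/n$ and stays nonnegative. Also, summing over learning rounds,
$$\sum\frac h{1+h}\le\sum\log(1+h)=\log\det(nV)\le d\log(1+nT),\tag{3}$$
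where $V$ is the final matrix. Taking expectations gives $\mathbb E\sum e_{\hat k}^2/(1+h)\le Cd\iota/n$ over learning rounds. The coin is independent of the arm, and $h\le1$ outside novel rounds. Hence
$$\mathbb E\sum_{t\text{ not novel}}e_{\hat k}^2\le Cd\iota/n .$$

A novel round adds at least $1/2$ to the left side of (3) with probability at least $1/(2K)$. So the expected number of novel rounds is at most $CKd\iota$.

In the other rounds, use Lemma 2(c), Lemma 2(b) with $\lambda=\gamma$, and $|e|\le\gamma e^2+1/(4\gamma)$. Apart from the probe term, the conditional mean of $S_t$ is at most $2/\gamma+3K\gamma\sum_k\pi_ke_k^2$. Summing over $t$ with $\gamma=\sqrt{nT/d}$ finishes the proof. ∎

For identical users $Z_t=0$. So POOL without probes gives each of them regret at most
$$CK\iota\big(\sqrt{dT/n}+d\big).\tag{4}$$

## C Proof of Theorem 1

**Estimation.** Condition on the history before a complete epoch $j$. During the epoch, the arms of user $i$ are i.i.d., with some second moment matrix $\Sigma_{i,j}$. The arms of all users are independent of the epoch's noise. Let $V_{i,j}=\sum_tX_{i,t}X_{i,t}^\top$, summed over the epoch.

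Consider the vector $u=(\langle\hat\theta_{i,j+1}-\theta_i,X_{i,t}\rangle)_{i,t}$. It lies in one of at most $p^{-N}$ subspaces of dimension at most $d/p+1$, one for each assignment of users to labels. The true parameters are feasible, so $\|u\|^2\le2\langle\xi,u\rangle$. Thus $\|u\|\le2\max_\Pi\|\Pi\xi\|$, where $\Pi$ ranges over the projections onto these subspaces. By (F2) and a union bound, with probability at least $1-T^{-3}$,
$$\sum_i\|\hat\theta_{i,j+1}-\theta_i\|^2_{V_{i,j}}\le C\big(d/p+N\log(1/p)+\iota\big)\le CND\iota/p.\tag{5}$$

With the same probability, all users satisfy
$$2^j\Sigma_{i,j}\preceq2V_{i,j}+\lambda I,\qquad\lambda=C\iota.\tag{6}$$
This is trivial if $2^j\le\lambda$. Otherwise, multiply the summands $X_{i,t}X_{i,t}^\top+2^{-j}\lambda I$ on both sides by $(2^j\Sigma_{i,j}+\lambda I)^{-1/2}$. The results have norm at most $2/\lambda$, and (F3) applies.

Put $\varepsilon_{i,j}=\|\hat\theta_{i,j+1}-\theta_i\|^2_{\Sigma_{i,j}}\le4$. By (5) and (6), $\sum_i\mathbb E\varepsilon_{i,j}\le CND\iota/(p2^j)$. The random relabelling makes the users of a cluster exchangeable, and there are at least $pN$ of them. Hence
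$$\mathbb E\varepsilon_{i,j}\le CD\iota/(p^22^j).\tag{7}$$

**Regret outside probes.** Fix user $i$. For a fresh menu, let $r_k$ be the true regret of arm $k$, and let $G_k$ be its estimated gap under $\hat\theta_{i,j}$. Define
$$w_j=\max_k\big(|\langle\hat\theta_{i,j}-\theta_i,\beta_k\rangle|-r_k/4\big)\ge0,$$
and let $W_j$ be its average over the menu. Comparing arm $k$ with the estimated best arm and with the true best arm gives, respectively,
$$G_k\le\tfrac54r_k+2w_j,\qquad r_k\le\tfrac43(G_k+2w_j).\tag{8}$$

Apply Lemma 2(b) to the rule of epoch $j$, with $\lambda=\gamma_j$ and $u=\langle\hat\theta_{i,j+1}-\theta_i,\beta_k\rangle$. Together with the first inequality in (8), it yields
$$W_{j+1}\le2K\gamma_j\varepsilon_{i,j}+\frac1{8\gamma_j}+\frac{W_j}4 .$$
Since $W_0\le1$, (7) and induction give $\mathbb EW_j\le CK\iota p^{-2}\sqrt{D/2^j}$.

By Lemma 2(c) and the second inequality in (8), moves other than probes cost at most $\frac43(1/\gamma_j+2\mathbb EW_j)$ per round of epoch $j$. Their total cost in the first $t$ rounds of joint learning is therefore at most
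$$CK\iota p^{-2}\sqrt{Dt}.\tag{9}$$

If $N<d$, then $D\le2d/N$, and (9) proves the theorem. If $N\ge d$ and $T<2^{J+2}$, then $D\le2$ and $T\le8T_0$, and (9) again proves it.

In the remaining case, $D\le2$ and $\Phi\le\sqrt T$. Joint learning lasts at most $8T_0$ rounds, so (9) contributes at most $CK\iota^{3/2}p^{-3}\Phi$. From now on write $q=q_*$. The failure events below have total probability $O(T^{-2})$ and add $O(1)$ to the regret.

**Cost of probes.** Probes occur only if $q>\rho$. A probe costs at most $2Y$, where $Y=\max_k|\langle\theta_i,\beta_k\rangle|$ satisfies $Y\le1$ and $\mathbb EY^2\le K\Lambda$. Let $v$ be the probability that a context is low. By Cauchy–Schwarz, the expected cost per round is at most
$$2q^{K-1}\min\{v,\sqrt{K\Lambda v}\}.$$

There are at most $6T_0$ probing rounds, and in each of them Lemma 2(d) gives $v\le4q+Cd\iota/T_0$. If $d\iota/T_0\ge q$, the total cost is at most $Cd\iota$. Otherwise it is at most
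$$C\sqrt K\,T_0\,q^{K-1}\min\{q,\sqrt{\Lambda q}\}\le\frac{C\sqrt K\iota}{p^2}\cdot\frac{\min\{q,\sqrt{\Lambda q}\}}\nu\le\frac{C\sqrt K\iota}{p^2}\,\Phi .$$
For the last step, $q/\nu=\Phi$ when $q=\nu^{1/(K+1)}$, and $\sqrt{\Lambda q}/\nu=\Phi$ when $q=(\nu/\Lambda)^{1/K}$.

**Recovering the clusters.** We claim that $\Sigma_{i,j}\succeq q^{K-1}\rho I$ for $j\in\{J,J+1\}$. If probes are used, parts (a) and (d) of Lemma 2 give $\mathbb E[\pi_k\mid\beta_k]\ge q^{K-1}/K$ whether or not $\beta_k$ is low, and the claim follows. If not, then $q=\rho$, and every unit vector $z$ satisfies
$$z^\top\Sigma_{i,j}z\ge\mathbb E\min_k\langle z,\beta_k\rangle^2\ge\mathbb E\prod_k\langle z,\beta_k\rangle^2\ge\rho^K .$$

Since $T_0q^{K-1}\rho=C_1\iota/(p\Delta)^2$, (6) now gives
$$V_{i,j}\succeq\frac{C_1\iota}{4p^2\Delta^2}\,I,\qquad j\in\{J,J+1\}.\tag{10}$$
For large $C_1$, (5) and (10) imply $\sum_i\|\hat\theta_{i,J+1}-\theta_i\|^2\le pN(\Delta/16)^2$. Every cluster has at least $pN$ users, so every true parameter is within $\Delta/16$ of some fitted value.

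The fitted values and the arms of epoch $J+1$ are independent of that epoch's noise. By (10) and the sub-Gaussian tail bound, with probability at least $1-T^{-3}$,
$$|\langle\tilde\theta_i-\theta_i,z\rangle|\le\Delta/64$$
for all $i$ and all unit vectors $z$ parallel to a difference of two fitted values.

Let $c'$ be a fitted value within $\Delta/16$ of $\theta_i$. If $c_i\ne c'$, put $z=(c_i-c')/\|c_i-c'\|$. Since $c_i$ is at least as close to $\tilde\theta_i$ as $c'$ is,
$$\|c_i-c'\|\le2\langle\tilde\theta_i-c',z\rangle\le2(\Delta/16+\Delta/64).$$
Thus $\|c_i-\theta_i\|\le7\Delta/32<\Delta/4$ for every $i$, and the components in step 6 are exactly the clusters. Adding (4) with $n\ge pN$ proves the first bound.

**The polynomial-time variant.** Fit each user separately over $\mathbb B$. Take $D=d$, $T_0=C_1d\iota\Phi^2$ and $c_i=\hat\theta_{i,J+1}$, and omit the condition $N<d$ in step 3.

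Now (5) holds for each user separately, with right side $Cd\iota$. So (7) and (9) hold without the factor $p^{-2}$, and joint learning, including probes, costs at most $CK\iota^2d\,\Phi$. In place of (10) we get $V_{i,J}\succeq C_1d\iota I/(4\Delta^2)$. This gives $\|c_i-\theta_i\|<\Delta/4$ directly. Adding (4) with $n=n_i$ finishes the proof. ∎

## D Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** Set
$$T_1=\min\big\{T,\lfloor1/(\nu q^{K-1})\rfloor\big\},\quad s=\frac1{\Delta\sqrt{T_1}},\quad b=\sqrt{\rho/q},\quad a=\min\Big\{\frac12,\sqrt{\frac\Lambda{2q}}\Big\}.$$
Since $T_1\ge1/\nu$, we have $s\le\sqrt\rho\le b\le a$. Let $\omega\in\{\pm1\}$ and $\zeta\in\{\pm1\}^{d-2}$ be independent uniform signs. A context is
$$\text{rare: }(-a,\ b\omega,\ \sqrt\rho\,\zeta)\ \text{ with probability }q,\qquad\text{common: }\Big(\frac{aq}{1-q},\ s\omega,\ \sqrt\rho\,\zeta\Big)\ \text{ otherwise}.$$
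This distribution is centered and supported in $\mathbb B$. Its covariance is diagonal, with entries $qa^2/(1-q)$, $\rho+(1-q)s^2$ and $\rho$. All of these lie in $[\rho,\Lambda]$.

Let $\theta^\pm=(1/2,\pm\Delta/2,0,\dots,0)$. Split users $2,\dots,N$ as evenly as possible between the two parameters. Since $N\ge4$, each part has at least $N/4$ users. Give user 1 the parameter $\theta^+$ or $\theta^-$. Let $Q^\pm$ be the resulting laws of the first $T_1$ rounds, and let $R$ be the larger of the two regrets of user 1.

Under either parameter, a rare arm is worse than every common arm by at least $a/2-\Delta b\ge a/4$. A menu has no common arm with probability $q^K$. So in $T_1$ rounds user 1 plays at most $T_1q^K+4R/a$ rare arms in expectation. By the chain rule,
$$\mathrm{KL}(Q^+\|Q^-)\le\frac{\Delta^2}2\Big[T_1s^2+b^2\Big(T_1q^K+\frac{4R}a\Big)\Big]\le1+\frac{2\nu R}{qa}.$$
If $R\ge qa/(2\nu)$ we are done, because $qa\ge\frac12\min\{q,\sqrt{\Lambda q}\}$. Otherwise the divergence is at most $2$. By the Bretagnolle–Huber inequality, the laws of the history before any round $t\le T_1$ then satisfy $\int\min(dQ^+,dQ^-)\ge e^{-2}/2$.

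With probability at least $1/8$, independently of the history, arms 1 and 2 are common and have opposite signs $\omega$. On such a menu, the optimal rewards under $\theta^+$ and $\theta^-$ sum to at least $aq/(1-q)+\Delta s$. The two rewards of any single arm sum to its first coordinate, which is at most $aq/(1-q)$. So the two regrets of any arm sum to at least $\Delta s$. Therefore
$$2R\ge T_1\cdot\frac{e^{-2}}2\cdot\frac{\Delta s}8=\frac{\sqrt{T_1}}{16e^2}.\qquad∎$$

**Proof of Theorem 2.** Apply Lemma 1 with $q=\min\{\max\{q_*,4\rho\},1/2\}$. Since $q_*\ge\nu^{1/(K+1)}$ and $q_*\ge(\nu/\Lambda)^{1/K}$, we have $\min\{q_*,\sqrt{\Lambda q_*}\}/\nu\ge\Phi$. As $q\ge q_*/2$, the first term of the lemma is at least $\Phi/2$. As $q\le4q_*$, the second is at least $2^{1-K}\Phi$. When $q_*\ge4\rho$ we have $q\le q_*$, and the second is at least $\Phi$.

It remains to prove the bound $cK^{-1}\sqrt{dT/N}$. Let the contexts be $\sqrt\rho\,\zeta$, with $\zeta$ uniform on $\{\pm1\}^d$. Give all users the parameter $\tau\sigma\in\mathbb B$, where $\sigma$ is uniform on $\{\pm1\}^d$ and $\tau=1/(4K\sqrt{\rho NT})$.

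Bound the squared mean reward of the played arm by the sum over all $K$ arms. Then (F4) shows that, at any time, the posterior mean $\hat\sigma$ satisfies
$$\mathbb E\|\hat\sigma\|^2\le NTK\rho\tau^2d=d/(16K).$$
So user 1 earns at most $\tau\sqrt{\rho K\,\mathbb E\|\hat\sigma\|^2}\le\tau\sqrt{\rho d}/4$ per round in expectation.

The better of the first two arms earns $\frac12\tau\sqrt\rho\,\mathbb E|\langle\sigma,\zeta_1-\zeta_2\rangle|\ge0.4\,\tau\sqrt{\rho d}$, by Khintchine's inequality. Hence some $\sigma$ gives regret at least $0.15\,T\tau\sqrt{\rho d}=cK^{-1}\sqrt{dT/N}$. Taking the worse of the two constructions proves the theorem. ∎

## E Proof of Theorem 3

If $T<d$, both bounds follow from $R_i(T)\le2T$. So assume $T\ge d$, which gives $\kappa\ge1$. For the analysis, let the common POOL continue for all $T$ rounds. Let $\tau$ be the round of the first alarm, or $T$ if there is none.

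**Cost of pooling.** Since $G\phi(G)\le1/\kappa$, Lemma 2(d) bounds the probe term in Lemma 3 by $(4qT+Cd\iota^2)/\kappa$. As $qT/\kappa=A_q$,
$$\mathbb E\sum_{t\le T}S_t\le CK\iota^2\big(\sqrt{dT/N}+A_q+d\big).\tag{11}$$

**The test.** Condition on the contexts, the randomness of the center, and the noise in learning rounds. This fixes all arms of the common POOL and leaves the noise in test rounds independent.

Fix a user $i$ and a time. Then $z_i=\mathbf f+\eta$, where $\mathbf f=\mathbf X(\theta_i-\bar\theta)$ and $\eta$ has independent centered 1-sub-Gaussian entries.

The matrix $H$ has rank at most $d$, satisfies $0\preceq H\preceq I$, and has diagonal entries at most $1/2$. Also $\mathbf X^\top(I-H)\mathbf X\preceq I$ and $\|\theta_i-\bar\theta\|\le2$. Consequently
$$\tfrac12\|\mathbf f\|^2-4\le\mathbf f^\top H^\circ\mathbf f\le\|\mathbf f\|^2,\qquad\|H^\circ\|\le1,\qquad\|H^\circ\|_F^2\le d,\qquad\mathbb E\,\eta^\top H^\circ\eta=0 .$$
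With probability at least $1-T^{-2}$, the following hold for all users and times. By (F2), $|\eta^\top H^\circ\eta|\le C\sqrt d\,\iota$. By the sub-Gaussian tail bound, $2|\mathbf f^\top H^\circ\eta|\le\|\mathbf f\|^2/4+C\iota$. On this event,
$$\tfrac14\|\mathbf f\|^2-C\sqrt d\,\iota\le z_i^\top H^\circ z_i\le\tfrac54\|\mathbf f\|^2+C\sqrt d\,\iota.\tag{12}$$

**Similar users.** If $\max_l\epsilon_l\le d^{1/4}/\sqrt T$, then $\|\mathbf f\|^2\le\sqrt d$ for every user. By (12), no alarm occurs when $C_2$ is large. Since $Z_t\le2\epsilon_i$, Lemma 3 and (11) give the second bound of the theorem.

**Arbitrary users.** No alarm occurs before round $\tau$. So (12) gives $\|\mathbf f\|^2\le C\sqrt d\,\iota$ at time $\tau-1$, and round $\tau$ adds at most $4$. The coin of round $t$ is independent of $X_t$ and of the event $\{t\le\tau\}$. Hence
$$\mathbb E\sum_{t\le\tau}f(X_t)^2\le C\sqrt d\,\iota.\tag{13}$$

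Next condition on the history before round $t$, and suppose $\mathcal E_t$ holds. For a low arm, parts (a) and (b) of Lemma 2, with $\lambda=\kappa$, give
$$|f(\beta_k)|-G_k/2\le2K\kappa\,\pi_kf(\beta_k)^2+\frac1{8\kappa}.$$
Any other arm has $F(\beta_k)>q$, and so
$$|f(\beta_k)|\le\kappa F(\beta_k)^{K-1}f(\beta_k)^2+\frac{\max\{F(\beta_k),q\}^{1-K}}{4\kappa}.$$

By Lemma 2(a), $\sum_k\mathbb E[F(\beta_k)^{K-1}f(\beta_k)^2]\le K\,\mathbb Ef(X_t)^2$. Since $P\{F(\beta)\le u\}\le u$,
$$\mathbb E\max\{F(\beta_k),q\}^{1-K}\le q^{2-K}+\int_q^1u^{1-K}\,du\le q^{2-K}\big(1+\log(1/q)\big).$$
Bounding the maximum in $Z_t$ by the sum of these nonnegative bounds gives
$$\mathbb E[Z_t\mid\text{past}]\le4K\kappa\,\mathbb E[f(X_t)^2\mid\text{past}]+CK\iota\,q^{2-K}/\kappa .$$
Outside $\mathcal E_t$ we use $Z_t\le4$. Summing over $t\le\tau$ and applying (13),
$$\mathbb E\sum_{t\le\tau}Z_t\le CK\iota\big(\kappa\sqrt d+Tq^{2-K}/\kappa\big)=2CK\iota B_q .$$

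Add (11), and add (4) with $n=1$ for the rounds after the alarm. Since $A_q\le B_q$ and $d\le\sqrt{dT}$, the first bound follows. ∎

## F Proof of Theorem 4

**The instance.** Set
$$n=\lceil8Tq^K\rceil,\qquad\lambda_0=2\log(4KT/n),\qquad\lambda=\lambda_0+2,\qquad g^2=\frac{\sqrt m}{64\lambda n}.$$
The hypotheses give $m^{3/2}\le n\le9Tq^K\le Tq/64$ and $2\le\lambda\le C\ell$. In particular,
$$g\ge\frac{c\,m^{1/4}}{\sqrt{\ell\,Tq^K}},\qquad g^2m\le\frac1{128}.\tag{14}$$

Let $\zeta\in\{\pm1\}^m$ and $\zeta'\in\{\pm1\}^{d-m-1}$ be uniform. A context is
$$\text{rare: }\frac{(-1,\ \zeta,\ 0)}{\sqrt{m+1}}\ \text{ with probability }q,\qquad\text{common: }\Big(\frac{\sqrt{\rho q}}{1-q},\ 0,\ \sqrt{\frac\rho{1-q}}\,\zeta'\Big)\ \text{ otherwise}.$$
This distribution is centered. Its covariance is diagonal, with entries $\rho/(1-q),\rho,\dots,\rho$. Rare contexts have norm $1$, and common contexts have squared norm at most $2d\rho\le1$. So $P\in\mathcal P(\rho,2\rho)$.

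For $\sigma\in\{\pm1\}^m$, define
$$\theta_0=g\sqrt{m+1}\,(1-q,\ 0,\ 0),\qquad\theta_\sigma=g\sqrt{m+1}\,\big(1-q,\ 4\sigma/\sqrt m,\ 0\big).$$
Both lie in $\mathbb B$ by (14). Under $\theta_0$, every rare arm is worse than every common arm by exactly $g$. Replacing $\theta_0$ by $\theta_\sigma$ adds $4g\langle\sigma,\zeta\rangle/\sqrt m$ to the mean of a rare arm and leaves common arms unchanged.

Let $Q_0$ be the law of the history when all users have $\theta_0$. Let $E$ be the event that user 1 plays at most $n$ rare arms. If $R_1(T)>gTq^K$ under $Q_0$, then (a) holds by (14). Suppose not. Then the expected number of rare plays is at most $2Tq^K\le n/4$, and so $Q_0(E)\ge3/4$.

**A censored alternative.** Draw $\sigma$ uniformly. Call a round *active* if it contains one of the first $n$ rare plays of user 1, and let $\zeta_t$ be the sign vector of that arm. Let $Q$ be the law obtained from $Q_0$ by adding
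$$\mu_t=\frac{4g\langle\sigma,\zeta_t\rangle}{\sqrt m}\,\mathbf 1\{t\text{ active}\}$$
to the reward of user 1. This experiment agrees with the one in which user 1 has $\theta_\sigma$, until the $(n+1)$-st rare arm is chosen. So $E$ has the same probability in both.

We show that $\mathrm{KL}(Q\|Q_0)\le1/8$ for the laws of the history. Expectations in the next two steps are under $Q$. Write $\mathcal H_t$ for the history through round $t$, and $\hat\sigma_t=\mathbb E[\sigma\mid\mathcal H_t]$.

**Adaptive selection gains only a logarithm.** A 1-sub-Gaussian variable $Z$ has $\Pr(Z^2>u)\le2e^{-u/2}$. Integrating,
$$\mathbb E(Z^2-\lambda_0)_+\le4e^{-\lambda_0/2}=\frac n{KT},\qquad\mathbb E(Z^4-\lambda_0^2)_+\le8(\lambda_0+2)e^{-\lambda_0/2}=\frac{2\lambda n}{KT}.$$
Let $v_t\in\mathbb R^m$ be a function of $(\sigma,\mathcal H_{t-1})$. For each rare arm in the menu of round $t$, the variable $\langle v_t,\zeta\rangle/\|v_t\|$ is conditionally 1-sub-Gaussian. Bound the excess over $\lambda_0$ of the played arm by the sum of the excesses of all rare arms. This gives
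$$\mathbb E\sum_{t\text{ active}}\langle v_t,\zeta_t\rangle^2\le\lambda_0\,\mathbb E\sum_{t\text{ active}}\|v_t\|^2+\frac nT\sum_t\mathbb E\|v_t\|^2.\tag{15}$$

Put $M=16g^2\lambda n=\sqrt m/4$. Take $v_t=\sigma$ in (15), and argue in the same way for fourth powers, using $\lambda_0^2+2\lambda\le\lambda^2$. We obtain
$$\mathbb E\sum_t\mu_t^2\le M,\qquad\mathbb E\sum_t\mu_t^4\le256g^4\lambda^2n=M^2/n.\tag{16}$$
By (F4), $\mathbb E\|\hat\sigma_T\|^2\le M$.

Let $\mathcal G_t$ consist of $\mathcal H_{t-1}$ together with the menu and the chosen arms of round $t$. It determines whether round $t$ is active. It carries no new information about $\sigma$, so $\hat\sigma_{t-1}=\mathbb E[\hat\sigma_T\mid\mathcal G_t]$. By Jensen's inequality,
$$\mathbb E\sum_{t\text{ active}}\|\hat\sigma_{t-1}\|^2\le n\,\mathbb E\|\hat\sigma_T\|^2\le nM,\qquad\mathbb E\|\hat\sigma_{t-1}\|^2\le M.$$
Now (15) with $v_t=\hat\sigma_{t-1}$ gives
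$$\mathbb E\sum_t\mathbb E[\mu_t\mid\mathcal G_t]^2\le\frac{16g^2}m\,\lambda nM=M^2/m.\tag{17}$$

**The divergence.** Given $\mathcal G_t$, subtract from the reward of user 1 its mean under $\theta_0$. The result is $\mathcal N(0,1)$ under $Q_0$, and a mixture of $\mathcal N(\mu_t,1)$ under $Q$. The KL divergence of this mixture from $\mathcal N(0,1)$ is at most the $\chi^2$ divergence. That equals $\mathbb E[e^{\mu_t\mu_t'}\mid\mathcal G_t]-1$, where $\mu_t'$ is a conditionally independent copy of $\mu_t$.

By (14), $|\mu_t|\le4g\sqrt m\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the $\chi^2$ divergence is at most $\mathbb E[\mu_t\mid\mathcal G_t]^2+\mathbb E[\mu_t^4\mid\mathcal G_t]$. All other observations have the same conditional law under $Q$ and $Q_0$. The chain rule, (16), (17) and $n\ge m$ give
$$\mathrm{KL}(Q\|Q_0)\le M^2/m+M^2/n\le1/8 .$$
By Pinsker's inequality, $Q(E)\ge3/4-1/4=1/2$.

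**Regret of the dissimilar user.** Let user 1 have parameter $\theta_\sigma$, with $\sigma$ uniform. Call a round *favourable* if arm 1 is rare and $\langle\sigma,\zeta\rangle\ge\sqrt m/2$. That arm then beats every common arm by at least $g$.

The variable $\langle\sigma,\zeta\rangle/\sqrt m$ is symmetric, with second moment $1$ and fourth moment at most $3$. By the Paley–Zygmund inequality, each round is favourable, independently, with probability at least $3q/32$. Since $Tq\ge2^{10}$, Chebyshev's inequality shows that there are at least $3Tq/64$ favourable rounds with probability at least $3/4$.

So with probability at least $1/4$, this event and $E$ both occur. User 1 then plays a common arm in at least $3Tq/64-n\ge Tq/32$ favourable rounds. Hence some $\sigma$ gives $R_1(T)\ge gTq/128$, and (b) follows from (14). ∎

## G Proof of Corollary 2

(i) Run TPLB with $q=\min\{1,(A^2/(\sqrt d\,T))^{1/K}\}$. Then $A_q\le A$, and $q\ge1/T$ because $A\ge d$. If $q=1$, then $B_q\le\sqrt{dT}\le B$. If $q<1$, then $A_q=A$, and (2) gives $B_q\le B$. Theorem 3 gives the claim.

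(ii) Choose $q$ so that $A_q=C\sqrt\iota\,A$, with $C$ large. Since $A\ge d$, we have $Tq^K\ge d^{3/2}$, and therefore $K\log(1/q)\le\iota$.

Suppose $q\le1/2$ and $q^{K-1}\le2^{-10}$, and apply Theorem 4 with $m=d-1$. Alternative (a) would give regret above $A$ on an identical population. So (b) holds, and $B\ge cB_q/\sqrt\iota$. The claim follows from (2).

Otherwise $q$ is bounded below by a constant, so $A\ge c_Kd^{1/4}\sqrt{T/\iota}$. The claim then follows from $B\ge A$. ∎
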